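\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\begin{document}
\title{Systematic Codes With Secret Information Positions and Their Redundancy on Weakly Wiretapped Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Merhav's model of systematic coding for the wiretap channel, the uncoded part leaks $I_0=I(U;W)$ nats per source symbol, however large the key rate. We ask whether this leakage can be removed when the source symbols are still sent unaltered and in their natural order, and the key decides where they stand among the parity symbols. For a fixed memoryless source and every discrete memoryless tap with sufficiently small $I_0>0$, the least number of parity symbols per source symbol that gives full equivocation is shown to lie between $I_0/(2\ln(1/I_0))$ and $I_0\ln^{16}(1/I_0)$. The upper bound is attained at a key rate of $(1+o(1))I_0$, which is optimum to first order. Two restrictions change the answer. If the delay is bounded and the wiretapper's channel has distinct rows, the least redundancy is exactly the alphabet size minus one, at every noise level. If the parity symbols are independent samples of the source distribution, as when a one--time pad masks them and the source is uniform, no finite redundancy suffices when $I_0>0$.\\

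\noindent{\bf Index Terms:} wiretap channel, systematic codes, equivocation, secret key, chaffing, insertion channels.
\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} showed that noise at a wiretapper can be converted into secrecy, and Yamamoto \cite{Yam} added a secret key and a distortion criterion to his model. Merhav \cite{Mer} gave side information to both receivers. Following Shamai, Verd\'u and Zamir \cite{SVZ}, he interpreted it as the noisy uncoded part of a systematic code. He found that such codes may match general codes at low key rates, but that their equivocation stops at $H(U|W)$, where $W$ is the wiretapper's observation of a source symbol $U$. He also considered encrypting some of the uncoded symbols, which alters them. The model was later extended to non--degraded receivers \cite{VPS} and to individual sequences \cite{Mer21}. In all these works, the wiretapper knows which observation belongs to which source symbol.

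That knowledge can be withheld without altering any symbol. Kang and Liu \cite{KL} showed that a secret permutation of the whole block need leak little beyond the type of a memoryless source; see also \cite{Chen}. Such a permutation, however, destroys the order of the data. Rivest's chaffing and winnowing \cite{Riv}, whose computational security is studied in \cite{BB}, keeps the order by hiding the data among bogus symbols. In its bitwise form, every bit is accompanied by its complement, so the bandwidth is doubled.

In this paper, we ask how much redundancy is needed for full equivocation if the order is kept and the wiretapper's channel is noisy. The legitimate receiver should be able to extract the uncoded part just by discarding the positions indicated by the key. Our main result determines this redundancy up to logarithmic factors when the tap is weak: it is about $I(U;W)$ parity symbols per source symbol. We do not obtain an exact formula, and for strong taps our bounds do not match.

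The code has a growing number of layers, and two further theorems show why simpler designs fail. With bounded delay, Rivest's redundancy cannot be reduced at all, as long as the rows of the wiretapper's channel are distinct. With parity symbols that look like independent source samples, the leakage rate stays positive for every redundancy and every distribution of the positions. The latter theorem is related to the positivity of the information rate of i.i.d.\ inputs under independent deletions \cite{JP,Cubic}, and to the detection of a planted path \cite{ACHZ}. Here the positions may have arbitrary dependence, and a linear amount of information must be extracted.

Several techniques are borrowed. The proof of that theorem uses coarse graining with a quadratic statistic, as in Lacoin's work on directed polymers \cite{Lac}. The positions in our code follow an unpredictable path in the sense of Benjamini, Pemantle and Peres \cite{BPP}, built as in H\"aggstr\"om and Mossel \cite{HM}. The layers form a Newton iteration with smoothing, in the spirit of Moser \cite{Mos}. Orthogonal expansions of the $\chi^2$ divergence were used for permutation mixtures in \cite{HN}.

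Section 2 defines the problem and states the main result. Section 3 compares it with the results for restricted codes. The converse parts are proved in Section 4, and the direct part of the main result in Section 5.

\section{Problem Formulation and Main Result}

Random variables are written in capital letters, their values in lower case, and $U^N=(U_1,\ldots,U_N)$. Logarithms are natural, $[N]=\{1,\ldots,N\}$, and $[a]_+=\max\{a,0\}$. All alphabets are finite.

The source $U^N$ is i.i.d.\ with distribution $P_U$ on an alphabet $\cU$ of size $q\ge2$, and $p_{\min}=\min_uP_U(u)>0$. As in \cite[Section 3]{Mer}, the channel input alphabet is $\cU$, and the same physical channel carries all symbols. The wiretapper sees the codeword $X^n$ through a discrete memoryless channel $P_{Z|X}$, with output $Z^n$. Let $W$ be the output of this channel for the input $U$, and put
\[
I_0=I(U;W).
\]

An $(N,n)$ {\it systematic code} consists of:
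\begin{enumerate}
\item a finite--valued key $K$, independent of $U^N$ and shared with the legitimate receiver;
\item {\it information positions} $1\le J_1<\cdots<J_N\le n$, which are functions of $K$ alone;
\item an encoder that maps $(U^N,K)$ to $X^n$, possibly using private randomness, with $X_{J_i}=U_i$ for all $i$.
\end{enumerate}
The other $n-N$ symbols are called {\it parity symbols}. The {\it redundancy} is $(n-N)/N$, the {\it key rate} is $H(K)/N$, and the {\it leakage} is $I(U^N;Z^n)$. A sequence of codes with $N\to\infty$ achieves {\it full equivocation} if $I(U^N;Z^n)/N\to0$. Let $\lambda^*$ be the infimum of all $\lambda$ for which this is possible with redundancy at most $\lambda$.

\begin{theorem}
For every $P_U$ there is an $\epsilon_0>0$ such that every channel $P_{Z|X}$ with $0<I_0\le\epsilon_0$ satisfies
\[
\frac{I_0}{2\ln(1/I_0)}\ \le\ \lambda^*\ \le\ \bar\lambda:=I_0\ln^{16}(1/I_0).
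\]
With redundancy at most $\bar\lambda$, there are codes with $N\to\infty$ whose unnormalized leakage tends to zero. There are also codes of this redundancy that achieve full equivocation at key rate at most $(1+\bar\lambda)I_0$. Full equivocation is impossible at any fixed key rate below $I_0$.
\end{theorem}

\noindent{\bf Discussion:}
The lower bound says that the positions must have enough entropy to cover what the uncoded symbols would otherwise reveal. Theorem 1 shows that this condition is nearly sufficient.

Error correction can be added separately. Let the legitimate receiver see $Y$, of which $Z$ is a degraded version, and let $V$ be its observation of $U$. Let $R_{U|V}(D)$ be the Wyner--Ziv function, suppose that $R_{U|V}(D)<\lambda_c\max_{P_X}I(X;Y)$, and define
\[
R_0=\Big[R_{U|V}(D)-\lambda_c\max_{P_X:\ \lambda_cI(X;Y)\ge R_{U|V}(D)}I(X;Y|Z)\Big]_+ .
\]
Theorem 1 of \cite{Mer}, applied with no side information at the wiretapper, gives a coded part of $\lambda_c$ symbols per source symbol that attains distortion $D$ with the help of $V^N$ and leaks $o(N)$ nats at key rate $R_0$. Append it to our code, with independent key and private randomness. The two observations of the wiretapper are conditionally independent given $U^N$, so the total leakage is at most the sum of the two leakages. For weak taps, the equivocation of a systematic code can therefore be raised from $H(U|W)$ to $H(U)$, at the same distortion, for an extra redundancy $\bar\lambda$ and an extra key rate $(1+\bar\lambda)I_0$.

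The exponent 16 has not been optimized, and the block lengths in the proof are far too large for practical use.

\section{Restricted Vs.\ Unrestricted Systematic Codes}

We compare Theorem 1 with the answers obtained under three additional requirements.

\medskip\noindent{\bf 1. Bounded delay:}
A code has {\it delay} at most $d$ if $|J_i-in/N|\le d$ for all $i$ and all keys.

\begin{theorem}
Suppose that the $q$ rows of $P_{Z|X}$ are distinct. Every code with zero leakage has $n\ge qN$. For every $\lambda<q-1$ and every $d$, there is a $c>0$ such that all codes with redundancy at most $\lambda$, delay at most $d$ and sufficiently large $N$ leak at least $cN$ nats. With redundancy $q-1$ and delay $q-1$, zero leakage is achievable.
\end{theorem}

The last assertion is Rivest's scheme. Identify $\cU$ with the integers modulo $q$, and send each $U_i$ in a frame of $q$ symbols whose $j$th symbol is $U_i+j-K_i$, with a fresh uniform key symbol $K_i$. Position $K_i$ holds $U_i$, while the frame is a function of $U_i-K_i$. In particular, $\lambda^*\le q-1$ for every channel.

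Repeating the codes of Theorem 1 shows that at redundancy $\bar\lambda$ the leakage rate can be made to vanish as $d\to\infty$. By Theorem 2, it does not reach zero at any finite $d$ if the rows are distinct.

\medskip\noindent{\bf 2. Encrypted parity:}
Say that a code has {\it independent parity} if its parity symbols are i.i.d.\ with distribution $P_U$ and are independent of $(U^N,J^N)$. For a uniform source, this is what results from computing any parity symbols and masking them with a one--time pad.

\begin{theorem}
Suppose that $I_0>0$. For every finite $\lambda$ there is a $c>0$ such that all codes with independent parity, redundancy at most $\lambda$ and sufficiently large $N$ leak at least $cN$ nats, whatever the distribution of the positions.
\end{theorem}

\noindent{\bf 3. Secrecy for every source word:}
Theorem 1 relies on the source being random. Suppose that the rows of $P_{Z|X}$ are linearly independent and the redundancy is at most $\lambda<q-1$. The wiretapper can estimate the composition of $X^n$ consistently from that of $Z^n$, and name the letter of least estimated frequency. If the source word is $(a,\ldots,a)$, then $a$ has frequency at least $1/(1+\lambda)>1/q$, so it is named with vanishing probability. Hence the $q$ constant words cannot all be asymptotically indistinguishable.

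\medskip
As an example, take a binary symmetric source and a binary symmetric tap with crossover probability $(1-\rho)/2$. Then $I_0\sim\rho^2/2$, and so $\lambda^*=\rho^{2+o(1)}$ as $\rho\to0$. For every $\rho>0$, the least redundancy is $1$ with bounded delay and infinite with independent parity.

\section{Proofs of the Converse Parts}

\subsection{Theorem 1}

Given $J^N$, the pairs $(U_i,Z_{J_i})$ are i.i.d.\ copies of $(U,W)$. Therefore,
\[
I(U^N;Z^n)\ge I(U^N;Z^n|J^N)-H(J^N)\ge NI_0-H(J^N).
\]
Since $H(J^N)\le H(K)$, the assertion about the key follows. Since
\[
H(J^N)\le\ln\binom nN\le N\lambda\ln\frac{e(1+\lambda)}{\lambda},
\]
full equivocation requires $\lambda\ln(e(1+\lambda)/\lambda)\ge I_0$. The left side increases with $\lambda$, and for small $I_0$ it is less than $I_0$ at $\lambda=I_0/(2\ln(1/I_0))$.

\subsection{Theorem 2}

Consider any random map from $u\in\cU^T$ to a word $X^r$ that contains $u$ as a subsequence, and suppose that the output $Z^r$ is independent of $U^T$. Take one indeterminate $t_z$ for each output letter, and let $l_x(t)=\sum_zP_{Z|X}(z|x)t_z$. Then, for every $u$,
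\[
\E\prod_{j=1}^rt_{Z_j}=\E\Big[\prod_{j=1}^rl_{X_j}(t)\,\Big|\,U^T=u\Big].
\]
The left side is a nonzero polynomial of degree $r$. Taking $u=(a,\ldots,a)$ shows that it is divisible by $l_a^T$. Distinct probability vectors are not proportional, so by unique factorization it is divisible by $\prod_al_a^T$. Thus $r\ge qT$, which proves the first assertion.

Now choose $T$ with $(1+\lambda)T+2d+1<qT$. The random maps above with $r<qT$ form a compact set, on which $I(U^T;Z^r)$ is continuous and positive. Let $c_0>0$ be its minimum. In a code of delay at most $d$, each block of $T$ consecutive source symbols lies in a fixed window of fewer than $qT$ positions. The source blocks are independent, so $I(U^N;Z^n)\ge\lfloor N/T\rfloor c_0$.

\subsection{Theorem 3}

We first show that the leakage is unbounded, and then that it is linear.

\begin{lemma}
Suppose that $I_0>0$, and fix a positive integer $w$. The leakage of $(T,wT)$ codes with independent parity tends to infinity with $T$, uniformly over the distribution of the positions.
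\end{lemma}

\noindent{\it Proof.}
Choose $f(U)$ and $g(W)$ with zero means, unit variances and correlation $\rho>0$. Fix an integer $r$. For $k\in[r]$, let $s_k=(8w)^k$ and
\[
A_k=\frac{1}{\sqrt{Ts_k}}\sum_{s_k<i'-i\le2s_k}f(U_i)f(U_{i'}),\qquad
B_k=\frac{1}{\sqrt{Ts_k}}\sum_{s_k<j'-j\le8ws_k}g(Z_j)g(Z_{j'}).
\]
Condition on the positions. The output is then i.i.d., with a law that does not depend on them. The $A_k$ have zero means and are orthogonal, as are the $B_k$, and $\E A_k^2\le1$, $\E B_k^2\le8w^2$.

For a lag $h\in(s_k,2s_k]$, we have $\sum_i(J_{i+h}-J_i)\le2s_kwT$. So at most $T/4$ of these differences exceed $8ws_k$, while all of them exceed $s_k$. For $T\ge8s_r$, at least $s_kT/2$ pairs of $A_k$ are therefore mapped to pairs of $B_k$. Each contributes $\rho^2/(Ts_k)$ to $\E A_kB_k$, and all other products have zero mean. Hence $S=\sum_kA_kB_k$ satisfies $\E S\ge r\rho^2/2$. Moreover,
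\[
\mathrm{Var}\,S=\sum_{k,l}\big[\E A_kA_l\,\E B_kB_l+\E A_kB_l\,\E A_lB_k+\kappa(A_k,B_k,A_l,B_l)\big],
\]
where $\kappa$ is the fourth joint cumulant. The first terms sum to at most $8w^2r$. The second sum to at most $\sum_{k,l}(\E A_kB_l)^2\le8w^2r$, by Bessel's inequality.

Each summand of $A_k$ or $B_k$ involves two of the independent items $(U_i,Z_{J_i})$ and $Z_j$, $j\notin\{J_i\}$. For fixed $r$, each item occurs in boundedly many summands. Only connected quadruples of summands contribute to a cumulant, and there are $O(T)$ of these, each contributing $O(T^{-2})$. Thus $\mathrm{Var}\,S\le17w^2r$ for large $T$, uniformly over the positions.

Under the product of the marginals of $U^T$ and $Z^{wT}$, the statistic $S$ has mean zero and variance at most $8w^2r$. Put $\epsilon=272w^2/(r\rho^4)$. By Chebyshev's inequality, $\{S>r\rho^2/4\}$ has probability at least $1-\epsilon$ under the joint law, and at most $\epsilon$ under the product law. The leakage is then at least $(1-\epsilon)\ln(1/\epsilon)-\ln2$, and $r$ can be arbitrarily large. \hfill$\Box$

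\medskip
Let $\beta=\lceil1+\lambda\rceil$ and $w=8\beta$, and choose $T$ so that the leakage in Lemma 1 is at least $10\beta+2$. Take $b=\lfloor N/T\rfloor\ge1$ consecutive source blocks of length $T$, and divide the output into at most $3\beta b$ cells of length at most $T$. Let $\Theta$ list the cells of the first and last symbols of all blocks. This list is nondecreasing, so $H(\Theta)\le5\beta b$.

The numbers of cells spanned by the blocks sum to at most $4\beta b$. So for every value of $\Theta$, at least half of the blocks span at most $w$ cells. Given $\Theta$, Lemma 1 applies to each of these: symbols of other blocks act as independent parity, and a short window can be extended by independent symbols. Therefore,
\[
I(U^N;Z^n)\ge I(U^N;Z^n|\Theta)-H(\Theta)\ge(5\beta+1)b-5\beta b=\lfloor N/T\rfloor .
\]

\section{Proof of the Direct Part of Theorem 1}

We turn a code with small leakage into a longer code with much smaller leakage. The source is distributed over many blocks of the old code at unpredictable offsets, which makes the terms of order two and higher in the likelihood ratio small. A few blocks carry decoy words instead, whose distribution depends on the source so as to cancel the terms of order one. Throughout, $C$ denotes absolute constants.

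\subsection{The inductive statement}

For a function $f$ from $\cU^N$ to a Euclidean space with norm $|\cdot|$, write $\|f\|^2=\E|f(U^N)|^2$. Call $f$ {\it centered} if $\E f(U^N)=0$. Given an $(N,n)$ code, let $Q_u$ be the law of $Z^n$ given $U^N=u$, let $Q$ be its unconditional law, and set
\[
\eta(u)=Q_u/Q-1.
\]
This is a centered function with values in the space $\cH$ of zero--mean elements of $L^2(Q)$. Since the $\chi^2$ divergence dominates the relative entropy, $I(U^N;Z^n)\le\|\eta\|^2$.

We need a stronger measure, which records how much a random shift of the source reduces a function. Fix an orthonormal basis $\psi_0=1,\psi_1,\ldots,\psi_{q-1}$ of $L^2(P_U)$, and expand functions in the {\it monomials} $\psi_\alpha(u)=\prod_i\psi_{\alpha_i}(u_i)$. The {\it support} of a monomial is $\{i:\alpha_i\ne0\}$, and its {\it head} is the least element of the support. The {\it width} of a centered function is the number of integers in the shortest interval containing the heads of all its monomials. For $0<\mu\le1$, the {\it cost} of a centered function $f$ is
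\[
c_\mu(f)=\inf\sum_\nu\max\Big\{1,\frac{\mathrm{width}(g_\nu)}{\mu N}\Big\}\|g_\nu\|^2,
\]
where the infimum is over all representations of $f$ as the image, under a linear contraction, of a finite vector $(g_\nu)$ of real centered functions. The cost has the following properties.
\begin{itemize}
\item[(P1)] $\|f\|^2\le c_\mu(f)\le\max\{1,\mathrm{width}(f)/(\mu N)\}\|f\|^2\le\|f\|^2/\mu$.
\item[(P2)] $c_\mu(\mathsf Tf)\le\|\mathsf T\|_{\rm op}^2\,c_\mu(f)$ for every linear map $\mathsf T$.
\item[(P3)] $c_\mu(f_1+\cdots+f_k)\le k\sum_ic_\mu(f_i)$. The factor $k$ may be omitted if the $f_i$ take values in mutually orthogonal subspaces.
\end{itemize}
For the upper bounds in (P1), use orthonormal coordinates. For (P2), rescale. For (P3), concatenate the representations, after projecting onto the respective subspaces in the orthogonal case.

Call $f$ {\it $G$--simple} if it is centered, $|f(u)|\le e^G$ for all $u$, and its values span a space of dimension at most $e^G$. For a nondecreasing function $G$, call a code {\it $(\mu,\delta,G)$--good} if
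\begin{itemize}
\item $c_\mu(\eta)\le\delta$, and
\item for every integer $s\ge2$, there is a $G(s)$--simple $\cH$--valued function $\eta^\circ$ with $\|\eta-\eta^\circ\|^2\le(\mu\delta)^s$.
\end{itemize}

\begin{lemma}
There are absolute constants $\delta_*>0$ and $C_*\ge1$ with the following property. Let $\mu\le1/8$ be a power of $1/2$, let $\delta\le\delta_*$, put $\ell=\ln(1/(\mu\delta))$, and suppose that
\begin{equation}\label{cond}
\ell\le G(2)\le\delta^{-1/7}.
\end{equation}
From a $(\mu,\delta,G)$--good $(N,n)$ code, one can construct a $(\mu/2,\delta^{5/4},G')$--good $(N',n')$ code with
\[
G'(s)=C_*s\ell\,G(3s),\qquad N'>N,\qquad n'/N'\le e^{4\mu}n/N .
\]
If the distribution of every symbol of the old codeword is pointwise at most $\theta P_U$, then that of every symbol of the new codeword is at most $(1+\mu)\theta P_U$.
\end{lemma}

The next four subsections prove this lemma.

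\subsection{Placing the source symbols}

Put $\Omega=e^{G(2)}\ge1/(\mu\delta)$, and let $M=2^L$ be the least power of two with $M\ge\Omega^{15}$. Then $L\le CG(2)$. Set $N'=(1-2\mu)MN$ and $m=(1+\mu)M$, which are integers.

Let $\zeta$ and $\{\zeta_{k,i}\}$ be independent and uniform on $[0,1]$, and define
\[
\xi_0=-\mu M\zeta,\qquad
\xi_t=\xi_{t-1}+1-\frac\mu L\sum_{k=0}^{L-1}\zeta_{k,\lceil t/2^k\rceil},\qquad t\in[M].
\]
The increments lie in $[1-\mu,1]$, and $t-2\mu M\le\xi_t\le t$. For $t<t'$, the densities satisfy
\begin{equation}\label{dens}
p(\xi_t)\le\frac1{\mu M},\qquad p(\xi_{t'}|\xi_0,\ldots,\xi_t)\le\frac{4L}{\mu(t'-t)}.
\end{equation}
The first bound is due to $\zeta$. For the second, $(t,t']$ contains a dyadic interval of length $2^k>(t'-t)/4$ with $k<L$. The variable $\zeta_{k,i}$ of this interval does not affect $\xi_0,\ldots,\xi_t$, and it enters $\xi_{t'}$ with coefficient $-\mu2^k/L$.

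Let $o_t=\lfloor N\xi_t\rfloor$. From a source word $u\in\cU^{N'}$, form $M$ words of length $N$, called {\it carriers}. Carrier $t$ holds $u_i$ at place $i-o_{t-1}$, for each $i$ in its {\it segment} $(o_{t-1},o_t]\cap[N']$. Its remaining places hold {\it fillers}, drawn independently from $P_U$. The segments partition $[N']$.

Into each successive group of $1/\mu$ carriers, insert one {\it decoy} word of length $N$. Its place is uniform among the $1/\mu+1$ possibilities, independently across groups and of everything else. This gives words $\bV_1,\ldots,\bV_m$, whose indices we call {\it slots}. The set $\cD$ of decoy slots satisfies
\[
\Pr\{j\in\cD\}=p:=\frac{\mu}{1+\mu},\qquad\Pr\{B\subseteq\cD\}\le p^{|B|}.
\]
The contents of the decoys are specified in the next subsection.

Encode each $\bV_j$ by the old code, with independent keys and private randomness, and concatenate the results. The new key consists of these $m$ keys, the offsets $o_t$, and $\cD$. This is a systematic code, and
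\[
\frac{n'}{N'}=\frac{1+\mu}{1-2\mu}\cdot\frac nN\le e^{4\mu}\frac nN .
\]

If slot $j$ holds carrier $t$, then $|t-\bar\jmath|\le1$, where $\bar\jmath=j/(1+\mu)$. Its segment therefore lies in the fixed window
\[
\cI_j=\big(N(\bar\jmath-2-2\mu M),\ N(\bar\jmath+1)\big].
\]
Each window contains at most $3\mu MN\le8(\mu/2)N'$ integers. Two windows are disjoint if their slots differ by at least $4\mu M$.

For disjoint sets of slots $A=\{j_1<\cdots<j_s\}$ and $B$, and centered functions $f_1,\ldots,f_s$ on $\cU^N$, define
\[
F_{A,B}[f_1,\ldots,f_s](u)=\E\Big[1\{A\cap\cD=\emptyset\}\bigotimes_{l=1}^sf_l(\bV_{j_l})\ \Big|\ U^{N'}=u,\ B\subseteq\cD\Big].
\]
We take this to be zero if $B\subseteq\cD$ is impossible. It does not depend on the contents of the decoys. Write $F_j$ for $F_{\{j\},\emptyset}$, and set
\[
\pi(\emptyset)=1,\qquad\pi(A)=\frac1M\prod_{l=2}^s\frac{24L}{j_l-j_{l-1}}.
\]

\begin{lemma}
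We have $\|F_{A,B}[f_1,\ldots,f_s]\|^2\le\pi(A)\prod_lc_\mu(f_l)$. The same bound holds if the indicator of an event determined by $(\xi,\cD)$ is inserted in the expectation.
\end{lemma}

\noindent{\it Proof.}
Assume that $s\ge1$. By Jensen's inequality, we may fix $\cD$, disjoint from $A$. Slot $j_l$ then holds some carrier $t_l$. At most two decoys are adjacent, so $t_l-t_{l-1}\ge(j_l-j_{l-1})/3$.

A tensor product of contractions is a contraction. It therefore suffices to prove the bound $\pi(A)\prod_lw_l\|g_l\|^2$ for real centered functions $g_l$ of width at most $w_l\mu N$, where $w_l\ge1$.

Let $a_\gamma(\xi)$ be the coefficient of $\psi_\gamma$ in the function $u\mapsto\E[\prod_lg_l(\bV_{j_l})|u,\xi]$, multiplied by the optional indicator. Given $\xi$ alone, the carriers are independent with law $P_U^N$. Hence $\sum_\gamma a_\gamma(\xi)^2\le\prod_l\|g_l\|^2$, and the Cauchy--Schwarz inequality gives
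\[
\sum_\gamma(\E a_\gamma)^2\le\max_\gamma\Pr\{a_\gamma\ne0\}\prod_l\|g_l\|^2 .
\]

Fix $\gamma$. Averaging removes every monomial that involves a filler. So $a_\gamma\ne0$ requires the support of $\psi_\gamma$ to lie in the $s$ segments, and its part in the $l$th segment to be a monomial of $g_l$ shifted by $o_{t_l-1}$. The head of this part is the head of $\psi_\gamma$ if $l=1$. For $l\ge2$, it is the first element of the support after $o_{t_{l-1}}$. Consequently, $\xi_{t_l-1}$ must fall in an interval of length at most $w_l\mu$, which is fixed if $l=1$ and is determined by $\xi_{t_{l-1}}$ otherwise.

By (\ref{dens}), the first of these events has probability at most $w_1/M$. Given $\xi_0,\ldots,\xi_{t_{l-1}}$, which determine the preceding events, the $l$th has probability at most
\[
\min\Big\{1,\frac{4Lw_l}{t_l-1-t_{l-1}}\Big\}\le\frac{8Lw_l}{t_l-t_{l-1}}\le\frac{24Lw_l}{j_l-j_{l-1}},
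\]
where the minimum is $1$ if its denominator vanishes. Multiplying these bounds proves the lemma. \hfill$\Box$

\subsection{Choosing the decoys}

Let $\tau=(\mu\delta)^2$, and take a $G(2)$--simple $\eta^\circ$ with $\|\eta-\eta^\circ\|^2\le\tau$. Write its singular value decomposition as $\eta^\circ(v)=\sum_ks_k\phi_k(v)h_k$, where the $\phi_k$ are orthonormal centered functions and the $h_k\in\cH$ are orthonormal. There are at most $\Omega$ terms, so discarding those with $s_k^2<\tau/\Omega$ removes a squared norm of at most $\tau$. Let $\phi$ be the vector of the remaining $\phi_k$. Since $\sum_ks_k^2\phi_k(v)^2\le\Omega^2$, we have
\[
|\phi(v)|\le(\Omega^3/\tau)^{1/2}\le\Omega^3,\qquad\|\phi\|^2\le\Omega .
\]

Define $\mathsf Cy=\E[\langle y,\phi(U^N)\rangle\,\eta(U^N)]$. Then $\|\mathsf C\|_{\rm op}\le\|\eta\|\le1$. The function $\tilde\eta=\mathsf C\phi$ is the best approximation of $\eta$ by a linear function of $\phi$. By this fact, (P1) and (P3),
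\begin{equation}\label{tilde}
\|\eta-\tilde\eta\|^2\le4\tau,\qquad c_\mu(\eta-\tilde\eta)\le\delta^2,\qquad c_\mu(\tilde\eta)\le4\delta .
\end{equation}

Let $y_j=F_j[\phi]$. This function is centered and depends only on the source symbols in $\cI_j$, and $\mathsf Cy_j=F_j[\tilde\eta]$. We truncate and recenter it:
\[
\cG_j=\Big\{u:\ |\mathsf Cy_j(u)|^2\le\frac{\delta^{2/3}}M,\ \ |y_j(u)|\le\Omega^{-6}\Big\},\qquad
\bar y_j=y_j1_{\cG_j}-\E[y_j1_{\cG_j}].
\]
The encoder privately draws one $\sigma$, uniform on $\{0,2\}$. Given $u$ and $\sigma$, it draws the decoys independently, the one in slot $j$ from
\begin{equation}\label{decoy}
P_U^N(v)\Big(1-\frac\sigma p\langle\bar y_j(u),\phi(v)\rangle\Big).
\end{equation}
The perturbation in parentheses has zero mean under $P_U^N$ and modulus at most $4\Omega^{-3}/p\le\mu$. So (\ref{decoy}) is a probability distribution, and every $\bV_j$ has law at most $(1+\mu)P_U^N$. This proves the last assertion of Lemma 2.

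Under (\ref{decoy}), the mean of $\eta$ is $\sigma b_j(u)/p$, where $b_j=-\mathsf C\bar y_j$. The function $b_j$ is centered, depends only on the symbols in $\cI_j$, and satisfies
\begin{equation}\label{b}
|b_j(u)|^2\le4\delta^{2/3}/M\quad\mbox{for all }u.
\end{equation}

We next show that it nearly cancels $F_j[\eta]$:
\begin{equation}\label{lin}
\|F_j[\eta]+b_j\|^2\le C\delta^{4/3}/M .
\end{equation}
Write $F_j[\tilde\eta]=\sum_gY_g$, where $Y_g$ is the contribution of the event that slot $j$ holds a carrier $t$ with $\lfloor\xi_{t-1}\rfloor=g$. Each $Y_g$ is centered and depends only on the $u_i$ with $gN<i<(g+2)N$. Thus the terms with even $g$ are independent, as are those with odd $g$. By (\ref{dens}) and the choice of $M$,
\[
|Y_g|^2\le\Omega^6/(\mu M)^2\le\delta/M .
\]
By Lemma 3 and (\ref{tilde}), the sum over either parity has squared norm at most $4\delta/M$. Independent centered vectors satisfy
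\[
\E\Big|\sum_gY_g\Big|^4\le3\Big(\sum_g\E|Y_g|^2\Big)^2+\sum_g\E|Y_g|^4 .
\]
Applying this to each parity gives $\E|\mathsf Cy_j|^4\le C\delta^2/M^2$.

Lemma 3 and (P1) also give $\|y_j\|^2\le\Omega/(\mu M)$, whence $\Pr\{|y_j|>\Omega^{-6}\}\le\Omega^{13}/(\mu M)\le\delta^2$. Use Markov's inequality for the first condition in $\cG_j$ and the Cauchy--Schwarz inequality for the second, to obtain
\[
\E\big[|\mathsf Cy_j|^21_{\cG_j^c}\big]\le\frac{C\delta^2/M^2}{\delta^{2/3}/M}+\frac{C\delta^2}M\le\frac{C\delta^{4/3}}M .
\]
Now $F_j[\eta]+b_j$ is the sum of $F_j[\eta-\tilde\eta]$ and the centered version of $\mathsf Cy_j1_{\cG_j^c}$. The former has squared norm at most $\delta^2/M$ by Lemma 3 and (\ref{tilde}). This proves (\ref{lin}).

\subsection{The cost of the new code}

Given the source word $u$, the new output has the following density with respect to $Q^m$:
\[
\Phi(u)=\E\Big[\bigotimes_{j=1}^m\big(1+\eta(\bV_j)\big)\Big|u\Big]=\sum_{S\subseteq[m]}\Phi_S(u),\qquad
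\Phi_S(u)=\E\Big[\bigotimes_{j\in S}\eta(\bV_j)\Big|u\Big].
\]
The $\Phi_S$ take values in the mutually orthogonal subspaces $\cH^{\otimes S}$ of $L^2(Q^m)$. Splitting $S$ into carrier slots $A$ and decoy slots $B$, we get $\Phi_S=\sum_{A\sqcup B=S}T_{A,B}$, where
\begin{equation}\label{T}
T_{A,B}=\E[\sigma^{|B|}]\,\frac{\Pr\{B\subseteq\cD\}}{p^{|B|}}\ F_{A,B}[\eta,\ldots,\eta]\otimes\bigotimes_{j\in B}b_j
\end{equation}
and $\sigma^0=1$. As $\E\sigma=1$, we have $\Phi_{\{j\}}=F_j[\eta]+b_j$.

Given $\sigma=0$, the words $\bV_j$ are i.i.d.\ with law $P_U^N$, so the output has law $Q^m$. The density $\bar\Phi=\E\Phi(U^{N'})$ of the new output law $Q'$ is therefore at least $1/2$; this is the purpose of $\sigma$. It follows that division by $\bar\Phi$ is a linear map $\mathsf T:L^2(Q^m)\to L^2(Q')$ with $\|\mathsf T\|_{\rm op}^2\le2$, and the function $\eta$ of the new code is
\begin{equation}\label{neweta}
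\eta'=\mathsf T\sum_{S\ne\emptyset}(\Phi_S-\E\Phi_S).
\end{equation}

By (\ref{b}) and Lemma 3,
\begin{equation}\label{Tb}
\|T_{A,B}\|^2\le\omega(A,B):=\pi(A)\delta^{|A|}\big(16\delta^{2/3}/M\big)^{|B|}.
\end{equation}
Put $x=32\delta^{2/3}$. Since $m\le2M$, summing over the first slot and the successive gaps gives
\[
\sum_{|A|=s}\pi(A)\le2\big(24L(1+\ln m)\big)^{s-1}\le(48L^2)^s,\qquad s\ge1.
\]
By (\ref{cond}), $48L^2\delta\le C\delta^{5/7}\le x$ if $\delta_*$ is small. There are at most $(2M)^k$ sets $B$ of size $k$, and so
\begin{equation}\label{sum}
\sum_{|A|+|B|=r}\omega(A,B)\le(r+1)x^r .
\end{equation}

Call $(A,B)$ {\it crowded} if some slot of $B$ is at distance less than $4\mu M$ from another slot of $A\cup B$. For fixed $A$, with $|B|=k$ and $|A|+k=r$, at most $(2M)^{k-1}\cdot8\mu Mr$ sets $B$ make the pair crowded. The crowded pairs thus contribute at most $4\mu r(r+1)x^r$ to (\ref{sum}). By (P1), the costs $c_{\mu/2}(T_{A,B}-\E T_{A,B})$ of these pairs sum to at most $8r(r+1)x^r$.

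Suppose next that $(A,B)$ is not crowded, and let $j=\min(A\cup B)$. We claim that averaging $T_{A,B}$ over the source symbols in $\cI_j$ gives zero.
\begin{itemize}
\item If $j\in B$, then only the centered factor $b_j$ depends on these symbols.
\item If $j\in A$, then no factor $b_{j'}$ depends on them. For fixed $(\xi,\cD)$, the factor of slot $j$ is a centered function of its own segment, which lies in $\cI_j$ and is disjoint from the other segments.
\end{itemize}
This proves the claim. Moreover, $T_{A,B}$ depends on no symbol to the left of $\cI_j$. It is therefore centered, with all heads in $\cI_j$, and (P1) gives $c_{\mu/2}(T_{A,B})\le8\|T_{A,B}\|^2$. For the same reason, $c_{\mu/2}(\Phi_{\{j\}})\le8\|\Phi_{\{j\}}\|^2$.

Each $\Phi_S$ is a sum of $2^{|S|}$ terms. Combining (P2), (P3), (\ref{lin}), (\ref{neweta}) and (\ref{sum}), we obtain
\[
c_{\mu/2}(\eta')\le C\delta^{4/3}+2\sum_{r\ge2}2^r(8+8r)(r+1)x^r\le C\delta^{4/3}\le\delta^{5/4},
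\]
provided that $\delta_*$ is small.

\subsection{Simple approximations for the new code}

Fix $s\ge2$, and let $\tau_1=(\mu\delta)^{3s}$ and $r_0=\lceil3s\ell\rceil$. Take a $G(3s)$--simple $\eta_1$ with $\|\eta-\eta_1\|^2\le\tau_1$. Then $c_\mu(\eta-\eta_1)\le\tau_1/\mu$ and $c_\mu(\eta_1)\le4\delta$.

Define $T^\circ_{A,B}$ by replacing $\eta$ with $\eta_1$ in the factor $F_{A,B}$ of (\ref{T}), leaving the $b_j$ unchanged. Our approximation of $\eta'$ is
\[
\eta_1'=\mathsf T\sum_{1\le|A|+|B|\le r_0}\big(T^\circ_{A,B}-\E T^\circ_{A,B}\big).
\]
Replacing one argument at a time and using Lemma 3 gives
\[
\|T_{A,B}-T^\circ_{A,B}\|^2\le|A|^24^{|A|}\frac{\tau_1}{\mu\delta}\,\omega(A,B).
\]
By orthogonality, (\ref{Tb}) and (\ref{sum}), for small $\delta_*$,
\begin{align*}
\|\eta'-\eta_1'\|^2
&\le\frac{2\tau_1}{\mu\delta}\sum_{r\ge1}r^2(r+1)(8x)^r+2\sum_{r>r_0}(r+1)(2x)^r\\
&\le\frac{2\tau_1}{\mu\delta}+2e^{-r_0}\ \le\ 4(\mu\delta)^{3s-1}\ \le\ \Big(\frac\mu2\,\delta^{5/4}\Big)^s .
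\end{align*}

The sum defining $\eta_1'$ has at most $(2m+1)^{r_0}$ terms. We have $2|b_j|\le1$, and all $b_j$ take values in the range of $\mathsf C$, whose dimension is at most $\Omega\le e^{G(3s)}$. Hence each $T^\circ_{A,B}$ is bounded by $e^{r_0G(3s)}$, and its values span a space of at most that dimension. Centering and applying $\mathsf T$ multiply the bound by at most $2\sqrt2$ and do not increase the dimension. Since
\[
r_0\big[\ln(2m+1)+G(3s)\big]+\ln(2\sqrt2)\le C_*s\ell\,G(3s)
\]
for a suitable absolute $C_*$, the function $\eta_1'$ is $G'(s)$--simple. Lemma 2 is proved.

\subsection{The iteration and the key rate}

Start with the uncoded system, $N=n=1$. A vector $v$ with zero sum satisfies $\|v\|_2^2\le\frac12\|v\|_1^2$, so Pinsker's inequality yields
\[
\|\eta\|^2=\E\sum_u\frac{(P_{U|W}(u|W)-P_U(u))^2}{P_U(u)}\le\frac{I_0}{p_{\min}}.
\]
Let $\Lambda=\ln(1/I_0)$ and $\delta_0=\Lambda^{-15}$, and let $\mu_0$ be the power of $1/2$ with
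\[
\frac{I_0}{p_{\min}\delta_0}\le\mu_0<\frac{2I_0}{p_{\min}\delta_0}.
\]
By (P1), $c_{\mu_0}(\eta)\le\delta_0$. For small $I_0$, the function $\eta$ is itself $\Lambda$--simple, since it has at most $q$ values, each of norm at most $\sqrt{I_0}/p_{\min}$. So the uncoded system is $(\mu_0,\delta_0,G_0)$--good, with $G_0\equiv\Lambda$. Define
\[
\mu_k=2^{-k}\mu_0,\qquad\delta_k=\delta_0^{(5/4)^k},\qquad\ell_k=\ln\frac1{\mu_k\delta_k},\qquad G_{k+1}(s)=C_*s\ell_kG_k(3s).
\]

We verify (\ref{cond}) at every stage. We have $\ell_0\le\Lambda$ and $\ell_{k+1}\le2\ell_k\le G_{k+1}(2)$, which gives the left inequality. Unwinding the recursion for $G_k$, and using $(k+1)(4/5)^k\le2.05$, we find that
\[
\ln G_k(2)\le(k+1)\ln\Lambda+C(k+1)^2\le(5/4)^k(2.05\ln\Lambda+C).
\]
For large $\Lambda$, this is at most $(5/4)^k\frac{15}7\ln\Lambda=\ln\delta_k^{-1/7}$, simultaneously for all $k$.

Lemma 2 can thus be applied indefinitely. It gives $(N_k,n_k)$ codes with
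\[
N_k\to\infty,\qquad n_k/N_k\le e^{8\mu_0},\qquad I(U^{N_k};Z^{n_k})\le\delta_k\to0 .
\]
Since $e^{10\mu_0}<1+\bar\lambda$ for small $I_0$, the assertions about the redundancy and the unnormalized leakage follow.

It remains to shorten the key. Fix $k$ and omit it from the notation. Every codeword symbol has distribution at most $e^{2\mu_0}P_U$. Therefore,
\[
I(K;U^N,Z^n)\le I(X^n;Z^n)\le\sum_{j=1}^n\E D\big(P_{Z|X}(\cdot|X_j)\,\|\,P_W\big)\le Ne^{10\mu_0}I_0 .
\]
We use the channel resolvability theorem \cite{HV}. It states that, for a discrete memoryless channel with a given input distribution and any rate above the corresponding mutual information, there are codebooks of that rate for which a uniformly chosen codeword induces an output law whose total variation distance from the i.i.d.\ output law tends to zero.

Apply it to $T$ uses of the channel from $K$ to $(U^N,Z^n)$, and let the new key be the index of the codeword. For large $T$, the result is a $(TN,Tn)$ systematic code of key rate at most $(1+\bar\lambda)I_0$. Normalized entropies are uniformly continuous in total variation, so as $T\to\infty$ its leakage per source symbol tends to $I(U^N;Z^n)/N\le\delta_k$. Letting $k\to\infty$ finishes the proof of Theorem 1.

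\end{document}
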